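# Borwein's Norm Duality into $c_{00}$ from Arbitrarily Large Spaces and, under CH, from an Incomplete Space into Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein's norm duality theorem equates the inner norm of a closed sublinear mapping into a Banach space with the outer norm of its adjoint. It is known to fail for a mapping from $c_0$ into the incomplete space $c_{00}$. We show that a normed space can replace $c_0$ in such a counterexample exactly when it contains a closed convex set with an unsupported boundary point. On all other domains the theorem extends to every normed quasi-LB range. For $\kappa\ge\mathfrak c$, we prove in ZFC that these other domains include an inner product space of density $\kappa$ if and only if $\kappa^{\aleph_0}=\kappa$. Under the continuum hypothesis we obtain an incomplete inner product space $X$ such that the theorem holds for all closed sublinear mappings from $X$ into $X$, or into any analytic normed space.

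**Key words:** convex process, norm duality, incomplete normed space, support point, barrelled space.

**AMS Subject Classification:** 49J53, 47H04, 46A30, 46B26.

The norm duality theorem of Borwein [4] is a quantitative closed graph theorem for convex processes. Aragón Artacho [1] proved it without assuming that the domain is complete, and showed by a mapping from $c_0$ into $c_{00}$ that completeness of the range cannot be omitted. His example leads to two questions. On which domains is there a counterexample with range $c_{00}$? And must a normed space be complete if the theorem holds for all closed sublinear mappings of that space into itself? We answer the first in ZFC, and the second, negatively, under the continuum hypothesis (CH).

The answer to the first question involves supporting hyperplanes. Incompleteness is known to destroy them: following Borwein and Tingley [6], Fonf [7] found a total closed bounded convex set without support points in every incomplete separable normed space. There is also a connection with separable quotients. By Saxon and Wilansky [11], a Banach space has no infinite-dimensional separable quotient exactly when all its dense subspaces are barrelled. Infinite-dimensional Banach spaces of this kind exist under CH, and do not exist if $\mathfrak c=2^{\aleph_0}$ is real-valued measurable ([9]; see also [2]). The condition we need is strictly stronger than barrelledness of all dense subspaces. Nevertheless, ZFC provides arbitrarily large inner product spaces satisfying it. We know of no published treatment of either question.

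All spaces are real and normed, $\mathbb B$ is the closed unit ball, $\widehat Y$ is the completion of $Y$, and $\mathbb N=\{1,2,\dots\}$. For a convex set $C\ni0$ we put $\operatorname{cone}C=\bigcup_{t>0}tC$. A mapping $F:X\rightrightarrows Y$ is *sublinear* if its graph is a convex cone containing the origin, and *closed* if its graph is closed in $X\times Y$. Its inner and outer norms are

$$\|F\|^-=\sup_{x\in\mathbb B}\inf_{y\in F(x)}\|y\|,\qquad \|F\|^+=\sup_{x\in\mathbb B}\sup_{y\in F(x)}\|y\|,$$

with $\inf\emptyset=\infty$. Its upper adjoint is given by

$$x^*\in F^{*+}(y^*)\iff\langle x^*,x\rangle\le\langle y^*,y\rangle\ \text{ for all }(x,y)\in\operatorname{gph}F.$$

We say that *norm duality holds for* $(X,Y)$ if every closed sublinear $F:X\rightrightarrows Y$ satisfies

$$\|F\|^-=\|F^{*+}\|^+.\tag{1}$$

By [1, Theorem 1 and Corollary 4], this is the case when $Y$ is complete, and the inequality $\ge$ holds for every sublinear mapping. (Corollary 5 of [1] should be read with $Y$ complete, as its proof requires.)

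We say that $X$ has the *support property* if every boundary point of every closed convex set $C\subset X$ maximizes some nonzero $x^*\in X^*$ over $C$. By separation, this is equivalent to the following statement:

$$\text{a closed convex set }C\ni0\text{ with }\operatorname{cone}C\text{ dense is a neighborhood of }0.\tag{2}$$

A space $Y$ is *barrelled* if every finite lower semicontinuous seminorm on it is continuous. It is *analytic* if it is a continuous image of a Polish space, as is every Borel subspace of a separable Banach space. It is *quasi-LB* [12] if it is covered by sets $B_\sigma$, $\sigma\in\mathbb N^{\mathbb N}$, such that $B_\sigma\subset B_\tau$ when $\sigma\le\tau$, and each $B_\sigma$ is a bounded absolutely convex set whose gauge is a complete norm on its span. Spaces of countable dimension are quasi-LB. So are spaces carrying a finer Fréchet topology, such as $C[0,1]$ with the norm of $L^2$.

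**Theorem 1 (Domains).** *For a normed space $X$ the following are equivalent:*

(a) *$X$ has the support property;*

(b) *norm duality holds for $(X,Y)$ for every normed quasi-LB space $Y$;*

(c) *norm duality holds for $(X,c_{00})$;*

(d) *norm duality holds for $(X,Y)$ for some normed space $Y$ that is not barrelled.*

**Theorem 2 (Densities).** *Let $\kappa\ge\mathfrak c$ be a cardinal. There is an inner product space of density $\kappa$ satisfying the conditions of Theorem 1 if and only if $\kappa^{\aleph_0}=\kappa$.*

**Theorem 3 (Self-Mappings).** *Assume CH. There is an incomplete inner product space $X$ such that norm duality holds for $(X,X)$, and for $(X,Y)$ whenever $Y$ is an analytic normed space.*

The proofs share two lemmas.

**Lemma 4.** *Norm duality holds for $(X,Y)$ provided that $F^{-1}(\mathbb B)$ is a neighborhood of $0$ for every closed sublinear $F:X\rightrightarrows Y$ with dense domain.*

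*Proof.* Let $F$ be closed and sublinear, with $\|F^{*+}\|^+<s<\infty$. The closure of $\operatorname{gph}F$ in $X\times\widehat Y$ defines a mapping with the same adjoint, whose inner norm is therefore less than $s$. Hence for $x\in\mathbb B$ there are $(x_n,y_n)\in\operatorname{gph}F$ with $x_n\to x$ and $\|y_n\|<s$. In particular $\operatorname{dom}F$ is dense, so by hypothesis $\|F\|^-<r$ for some finite $r$. The set $F(x)\supset y_n+F(x-x_n)$ then contains a vector of norm at most $s+r\|x-x_n\|$. Thus $\|F\|^-\le s$. $\square$

Call a convex set $C$ *thick* if $C+K$ has nonempty interior for some finite-dimensional compact convex set $K$. This is a version of the compactly epi-Lipschitzian property, and the next lemma is close to results in [5].

**Lemma 5.** *Let $C\subset X$ be convex, with $0\in C$.*

(i) *If $C$ is thick and $\operatorname{cone}C$ is dense, then $C$ is a neighborhood of $0$.*

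(ii) *Suppose that $X$ is dense in a Hilbert space $H$ and that $C$ is closed in $X$ and not thick. For every finite $P\subset H$ and $\varepsilon>0$ there is a unit vector $u\in H$ with $|\langle u,\cdot\rangle|\le\varepsilon$ on $P$ and $\langle u,\cdot\rangle\le\varepsilon$ on $C$.*

*Proof.* (i) After translating $K$ we have $\rho\mathbb B\subset C+K$ for some $\rho>0$. Let $V=\operatorname{span}K$. For every $\varepsilon>0$,

$$V\subset\operatorname{cone}C+\varepsilon\rho\mathbb B\subset\operatorname{cone}C+\varepsilon K.$$

The convex set $V\cap\operatorname{cone}C$ is thus dense in the finite-dimensional space $V$, so it equals $V$. Therefore $K\subset rC$ for some $r>0$, and $\rho\mathbb B\subset(1+r)C$.

(ii) By approximation we may assume that $0\in P\subset X$. Let $K=\operatorname{conv}(P\cup-P)$. The closed convex set $C+K$ omits a point of norm at most $\varepsilon$. Separation gives a unit vector $u$ with $\sup_C\langle u,\cdot\rangle+\sup_K\langle u,\cdot\rangle\le\varepsilon$, and both suprema are nonnegative. $\square$

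*Proof of Theorem 1.* The space $c_{00}$ is quasi-LB and not barrelled, so (b) implies (c), and (c) implies (d).

STEP 1. Assume (a). We claim that if convex sets $0\in A_1\subset A_2\subset\cdots$ have a union generating a dense cone, then some $\operatorname{cl}A_n$ is a neighborhood of $0$. Otherwise there are $x_n\to0$ and $f_n\in X^*$ with $f_n\le1$ on $A_n$ and $f_n(x_n)>1$. The set $C=\{x\mid f_n(x)\le1\text{ for all }n\}$ omits every $x_n$, while $\operatorname{cone}C$ contains every $A_n$. This contradicts (2).

STEP 2. We deduce (b) by the closed graph argument of De Wilde and Valdivia (see [12]). Let $F:X\rightrightarrows Y$ be closed and sublinear with dense domain. For a finite sequence $s$ in $\mathbb N$, put

$$C_s=\mathbb B\cap\bigcup\{B_\sigma\mid\sigma\text{ extends }s\}.$$

These sets are convex, $C_\emptyset=\mathbb B$, and $C_s$ is the increasing union of the sets $C_{(s,n)}$. Applying Step 1 repeatedly, we find $\sigma\in\mathbb N^{\mathbb N}$ and $\delta_k>0$ with $\delta_k\mathbb B\subset\operatorname{cl}F^{-1}(C_{\sigma|k})$ for all $k$.

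Given $\|x\|\le\delta_1/2$, choose recursively $(x_k,y_k)\in\operatorname{gph}F$ with $y_k\in C_{\sigma|k}$ and

$$\Big\|x-\sum_{j\le k}2^{-j}x_j\Big\|\le2^{-k-1}\delta_{k+1}.$$

Each $y_k$ lies in some $B_{\sigma^k}$ with $\sigma^k|k=\sigma|k$. The pointwise supremum $\tau$ of the $\sigma^k$ is finite, and all the $y_k$ lie in $B_\tau$. Hence $y=\sum2^{-k}y_k$ exists in $Y$, and $\|y\|\le1$. Since $F$ is closed, $y\in F(x)$. Lemma 4 gives (b).

STEP 3. Now assume that (a) fails, and let $C$ violate (2). We show that $C$ can be chosen with $\operatorname{cone}C\ne X$.

If $\operatorname{cone}C=X$, replace $C$ by $C\cap-C$, which is still absorbing. Choose $f_n\in X^*$ with $|f_n|\le1$ on $C$ and $\|f_n\|>4^n$. For $a\in\ell_\infty$ the series $\varphi_a=\sum2^{-n}a_nf_n$ converges pointwise on $X$ and uniformly on $C$. If every $\varphi_a$ were continuous, then $a\mapsto\varphi_a$ would be an unbounded linear map from $\ell_\infty$ into $X^*$ with closed graph, which is impossible. So some $\varphi_a$ is discontinuous. Its restriction to $C$ is continuous, hence $C\cap\ker\varphi_a$ is closed. This set generates the dense hyperplane $\ker\varphi_a$, as required.

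STEP 4. Let $Y$ be a space that is not barrelled. We construct a mapping violating (1). Fix $x_0\notin\operatorname{cone}C$. Separating $n^{-2}x_0$ from $C$, we obtain $f_n\in X^*$ with $f_n\le1/n$ on $C$ and $f_n(x_0)\ge n$. Choose $\delta_n>0$ with $\delta_n\|f_n\|\le2^{-n}$.

Let $q$ be a discontinuous lower semicontinuous seminorm on $Y$. Take a unit vector $y_0$ and $v_0\in Y^*$ with $v_0(y_0)=1$. For $n\ge1$ we choose unit vectors $y_n$ and functionals $v_n\in Y^*$ such that

$$|v_n|\le\delta_nq,\qquad v_n(y_n)\ge1,\qquad v_k(y_n)=0\ \text{ and }\ |v_n(y_k)|\le\delta_n/2\quad(0\le k<n).$$

To do so, take $0<\varepsilon\le\delta_n$ with $\varepsilon q(y_k)\le\delta_n/2$ for $k<n$. The seminorm $q$ remains discontinuous on $\bigcap_{k<n}\ker v_k$, so this subspace contains a unit vector $y_n$ with $\varepsilon q(y_n)>1$. Separation gives $v_n$ with $|v_n|\le\varepsilon q$ and $v_n(y_n)\ge1$.

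Define a closed sublinear mapping by

$$F(x)=\{y\in Y\mid\delta_nf_n(x)\le v_n(y)+\delta_nv_0(y)\text{ for all }n\in\mathbb N\}.$$

Any $y\in F(x_0)$ would satisfy $n\le q(y)+v_0(y)$ for all $n$. Hence $F(x_0)=\emptyset$ and $\|F\|^-=\infty$.

Let $x\in\mathbb B\cap\operatorname{cone}C$, and take $N$ with $f_n(x)\le1$ for $n>N$. Put $y=4y_0+\sum_{k=1}^N2^{-k}y_k$. Then $v_n(y)+\delta_nv_0(y)$ is at least $2^{-n}$ for $n\le N$, and at least $\delta_n$ for $n>N$. Thus $y\in F(x)$ and $\|y\|\le5$. Since such $x$ are dense in $\mathbb B$, we get $\|F^{*+}\|^+\le5$. So (d) fails. $\square$

For Theorem 2 we will build a space from vectors concentrated on different scales. The next lemma distributes the scales. Its proof is a recursion along a dominating family, a standard device (see [3]). Intervals are intervals of integers.

**Lemma 6.** *Let $|T|\le\mathfrak c$ and let $g_\tau:\mathbb N\to\mathbb N$ for $\tau\in T$. There are nonempty finite intervals $I^\tau_k$, $k\in\mathbb N$, such that:*

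(i) *for fixed $\tau$ they are pairwise disjoint, $\min I_k^\tau\ge2k$, and $\max I_k^\tau\ge g_\tau(\min I_k^\tau)$;*

(ii) *for every $\tau$ and every finite $E\subset T\setminus\{\tau\}$, there are infinitely many $k$ such that $I_k^\tau\cap I_j^\rho=\emptyset$ for all $\rho\in E$ and $j\le2k$.*

*Proof.* Let $\{d_\theta\mid\theta<\mathfrak d\}$ be a family of least cardinality that is cofinal in $\mathbb N^{\mathbb N}$ for the pointwise order, with $d_\theta(m)\ge m$. The cardinal $\mathfrak d$ is uncountable. Given fewer than $\mathfrak d$ functions, some function exceeds each of them infinitely often, since otherwise their finite modifications would be cofinal. Choose increasing functions $\varphi_\theta$ such that $[n,\varphi_\theta(n)]$ contains $2^n$ disjoint intervals of the form $[m,d_\theta(m)]$.

By recursion on $\theta$ we construct intervals $W_k^\theta=[a_k^\theta,\varphi_\theta(a_k^\theta)]$, with $a_k^\theta\ge2k$ and $a_{k+1}^\theta>\varphi_\theta(a_k^\theta)$, such that

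$$N(\gamma,E)=\{k\mid W_k^\gamma\cap W_j^\delta=\emptyset\text{ for all }\delta\in E,\ j\le2k\}$$

is infinite whenever $E$ is finite and $\gamma\notin E$.

Suppose this has been done below $\theta$. For each pair $(\gamma,E)$ below $\theta$, let $\psi(n)$ be the right endpoint of the first $W_k^\gamma$, $k\in N(\gamma,E)$, lying strictly to the right of $n$. Consider all the functions of the two forms

$$k\mapsto(\psi\circ\varphi_\theta)^k(n)\quad(n\in\mathbb N),\qquad\quad k\mapsto\max\bigcup_{\delta\in E}W_{2k}^\delta\quad(\emptyset\ne E\subset\theta\text{ finite}),$$

where the exponent denotes iteration. There are fewer than $\mathfrak d$ of them. Choose $(a_k^\theta)$ exceeding each of them infinitely often, and enlarge it to meet the two growth conditions.

The functions of the second form make $N(\theta,E)$ infinite. If we had $a_{j+1}^\theta\le\psi(\varphi_\theta(a_j^\theta))$ for all large $j$, a function of the first form would eventually bound $(a_j^\theta)$. Hence infinitely many gaps between consecutive intervals $W_j^\theta$ contain some $W_k^\gamma$ with $k\in N(\gamma,E)$. So $N(\gamma,E\cup\{\theta\})$ is infinite, and the recursion continues.

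Inside $W_k^\theta$ fix disjoint intervals of the form $[m,d_\theta(m)]$, labelled by $\{0,1\}^k$. Assign distinct sequences $t_\tau\in\{0,1\}^{\mathbb N}$ to the elements of $T$, and choose $\theta(\tau)$ with $g_\tau\le d_{\theta(\tau)}$. Let $I_k^\tau$ be the interval in $W_k^{\theta(\tau)}$ labelled $t_\tau|k$. Then (i) holds. Condition (ii) holds for all large $k$ in $N(\theta(\tau),\theta(E)\setminus\{\theta(\tau)\})$, because $t_\rho|k\ne t_\tau|k$ for $\rho\in E$ and large $k$. $\square$

Let $H=\ell_2(\Gamma)$, with $\Gamma$ infinite and unit vectors $e_\gamma$. A unit vector $z$ *has scale* $[a,b]$ if $\|z\|_\infty\le4^{-a}$ and $\|z\|_1\le2^b$; this forces $b\ge2a$. If $z$ and $z'$ have disjoint scales $[a,b]$ and $[a',b']$, then

$$\sum_\gamma|z(\gamma)z'(\gamma)|\le2^{-\max\{a,a'\}}.\tag{3}$$

Indeed, if $b<a'$ the sum is at most $2^b4^{-a'}$. This use of separated scales goes back to Maurey and Rosenthal [8].

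A *flat sequence* is a sequence $u=(u_m)$ of finitely supported unit vectors with $\|u_m\|_\infty\le4^{-m}$. We associate with it the cone

$$D(u)=\Big\{x\in H\ \Big|\ \sup_m2^m\langle u_m,x\rangle<\infty\Big\}.$$

We say that $u$ is *controlled by* $b:\mathbb N\to\mathbb N$ if $u_m$ has scale $[m,b(m)]$ for every $m$.

**Lemma 7.** *Let $\Gamma$ be partitioned into at most $\mathfrak c$ classes. For each $\eta\in\Gamma$, let $w^\eta$ be a flat sequence controlled by a function $b_\eta$. Then $H$ has a dense subspace $X$ with the following property. Suppose that $\Lambda$ is a class, that $u$ is a flat sequence controlled by $b_\eta$ for every $\eta\in\Lambda$, and that $h\in H$ vanishes outside $\Lambda$ and satisfies*

$$h(\eta)=\lim_m\langle u_m,w_m^\eta\rangle\qquad(\eta\in\Lambda).$$

*Then $\langle h,x\rangle=0$ for all $x\in X\cap D(u)$.*

*Proof.* STEP 1. For $\alpha=(\xi,r)\in\Gamma\times\mathbb N$, choose a countably infinite set $S_\alpha\ni\xi$ that contains the support of $w_m^\eta$ for all $\eta\in S_\alpha$ and all $m$. Fix a bijection $\pi_\alpha:\mathbb N\to S_\alpha$ with $\pi_\alpha(1)=\xi$. The *type* of $\alpha$ consists of $r$ and, for every $n$, the class of $\pi_\alpha(n)$, the function $b_{\pi_\alpha(n)}$, and the sequence $(w_m^{\pi_\alpha(n)}\circ\pi_\alpha)_m$ in $\ell_2$. There are at most $\mathfrak c$ types.

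Put $n_l=\lceil l/2\rceil$. For a type $\tau$, write $b_l^\tau=b_{\pi_\alpha(n_l)}$, where $\alpha$ has type $\tau$. Choose $g_\tau(m)$ so large that $[m,g_\tau(m)]$ contains pairwise disjoint intervals $[a_l,b_l^\tau(a_l)]$, $l=1,\dots,m$. Apply Lemma 6, and select integers $m(\tau,k,l)$, $l\le k$, for which the intervals

$$J_{k,l}^\tau=\big[m(\tau,k,l),\,b_l^\tau(m(\tau,k,l))\big]$$

are pairwise disjoint subsets of $I_k^\tau$. For $\alpha=(\xi,r)$ of type $\tau$, define

$$p_{k,l}^\alpha=w_{m(\tau,k,l)}^{\pi_\alpha(n_l)},\qquad x_\alpha=e_\xi+\frac1r\sum_{k=1}^\infty2^{-k}\sum_{l\le k}(-1)^lp_{k,l}^\alpha.\tag{4}$$

The vector $p_{k,l}^\alpha$ has scale $J_{k,l}^\tau$. The vector $x_\alpha$ is supported in $S_\alpha$, and $z_\tau=x_\alpha\circ\pi_\alpha$ depends only on $\tau$. Since $\|x_\alpha-e_\xi\|\le2/r$, the linear span $X$ of the $x_\alpha$ is dense.

STEP 2. Let $\Lambda,u,h$ be as in the statement, and let $x=\sum_{\alpha\in E}c_\alpha x_\alpha\in D(u)$, with $E$ finite. Denote by $E_\tau$ the set of elements of $E$ of type $\tau$. We claim that, for every $\tau$ and $n$,

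$$s(\tau,n):=\sum_{\alpha\in E_\tau}c_\alpha h(\pi_\alpha(n))=0.$$

The class of $\pi_\alpha(n)$ depends only on $\tau$, and we may assume that it is $\Lambda$. Choose $l$ with $n_l=n$ and $(-1)^ls(\tau,n)=|s(\tau,n)|$. Let $k\ge l$ run through the infinite set given by Lemma 6(ii) for $\tau$ and the other types occurring in $E$. Put $m=m(\tau,k,l)$, so that $m\ge2k$ and $u_m$ has scale $J_{k,l}^\tau$.

We pair $u_m$ with the terms of (4) for each $\alpha\in E$. The term $e_\xi$ contributes at most $4^{-k}$ in modulus. Each $p_{j,i}^\alpha$ with $j\le2k$ has a scale disjoint from $J_{k,l}^\tau$, unless $\alpha\in E_\tau$ and $(j,i)=(k,l)$. By (3), the terms with disjoint scales contribute at most $2\cdot4^{-k}$ in total. The terms with $j>2k$ contribute at most $\sum_{j>2k}j2^{-j}=(2k+2)4^{-k}$. Therefore

$$\Big|\langle u_m,x\rangle-\frac{(-1)^l}{r2^k}\sum_{\alpha\in E_\tau}c_\alpha\langle u_m,w_m^{\pi_\alpha(n)}\rangle\Big|\le(2k+5)4^{-k}\sum_{\alpha\in E}|c_\alpha|,\tag{5}$$

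where $r$ is the integer recorded in $\tau$. It follows that $2^k\langle u_m,x\rangle\to|s(\tau,n)|/r$. On the other hand, $x\in D(u)$ and $m\ge2k$ give $\limsup2^k\langle u_m,x\rangle\le0$. This proves the claim. Finally,

$$\langle h,x\rangle=\sum_\tau\sum_nz_\tau(n)\,s(\tau,n)=0.\qquad\square$$

*Proof of Theorem 2.* Let $|\Gamma|=\kappa$. In Steps 1–3 we assume that $\kappa^{\aleph_0}=\kappa$.

STEP 1. Take a maximal family $\mathcal W$ of flat sequences such that $\langle w_m,w'_m\rangle\to0$ for distinct $w,w'\in\mathcal W$. Then $|\mathcal W|\le\kappa^{\aleph_0}=\kappa$. In fact $|\mathcal W|=\kappa$, since otherwise we could add a flat sequence supported on unused coordinates.

For an infinite set $M\subset\mathbb N$, let $w|M$ be the corresponding subsequence, reindexed by $\mathbb N$. It is again flat, and $D(w)\subset D(w|M)$. Put $\Gamma$ in bijection with the set of triples $(w,M,b)$, where $w\in\mathcal W$, $M\subset\mathbb N$ is infinite and $b\in\mathbb N^{\mathbb N}$. If $\eta$ corresponds to $(w,M,b)$, let its class be determined by $(M,b)$, let $w^\eta=w|M$, and let $b_\eta\ge b$ control $w^\eta$. Let $X$ be the space given by Lemma 7.

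STEP 2. We show that $X\cap D(u)$ lies in a closed hyperplane through $0$ for every flat sequence $u$. By maximality, there are $w^0\in\mathcal W$ and an infinite set $M_0$ along which $\langle u_m,w_m^0\rangle$ has a nonzero limit. The members of $\mathcal W$ are asymptotically orthonormal. Hence, if finitely many of the sequences $\langle u_m,w_m\rangle$ have limits $h(w)$ along a common infinite set, Bessel's inequality gives

$$\sum h(w)^2\le1.\tag{6}$$

Starting from $M_0$, do the following for $n=1,2,\dots$ in turn. As long as some sequence $\langle u_m,w_m\rangle$ diverges along the current set and has a cluster point of modulus greater than $1/n$, pass to a subset along which it converges to that point. By (6) this happens only finitely often for each $n$. Along a diagonal set $M\subset M_0$ every sequence $\langle u_m,w_m\rangle$ converges, since those that never became convergent tend to $0$.

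Choose $b$ controlling $u|M$. By (6) the limits define a nonzero $h\in H$ supported on the class $(M,b)$. Lemma 7 shows that $h$ annihilates $X\cap D(u|M)$, and hence $X\cap D(u)$.

STEP 3. We verify (2). Let $C\ni0$ be a closed convex subset of $X$ generating a dense cone. By Lemma 5(i) it suffices to show that $C$ is thick. Suppose it is not, and let $S\subset\Gamma$ be finite and $\varepsilon>0$. Lemma 5(ii) gives unit vectors that are bounded above by $\varepsilon$ on $C$ and have arbitrarily small coordinates in $S$. Perturbing one of them, we get a finitely supported unit vector $z$ vanishing on $S$, with

$$\langle z,x\rangle\le\varepsilon(1+\|x\|)\qquad(x\in C).$$

Take $16^m$ such vectors with disjoint supports and $\varepsilon=8^{-m}$, and let $u_m$ be their sum multiplied by $4^{-m}$. Then $u$ is flat, and $\langle u_m,x\rangle\le2^{-m}(1+\|x\|)$ on $C$. Thus $\operatorname{cone}C\subset X\cap D(u)$, which contradicts Step 2.

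STEP 4. Conversely, suppose that $\kappa^{\aleph_0}>\kappa\ge\mathfrak c$. Any inner product space $X$ of density $\kappa$ can be regarded as a dense subspace of $\ell_2(\Gamma)$. Let $Z\subset X$ be a dense set of cardinality $\kappa$. Identify $\Gamma$ with the tree of finite sequences in $\kappa$, which has $\kappa^{\aleph_0}$ branches. A branch is determined by any of its infinite subsets, so a countable set meets at most $\mathfrak c$ branches in an infinite set. Hence some branch $\{\gamma_1,\gamma_2,\dots\}$ meets the support of every $z\in Z$ in a finite set. The closed convex set

$$C=\{x\in X\mid|x(\gamma_n)|\le1/n\text{ for all }n\}$$

is not a neighborhood of $0$, and $Z\subset\operatorname{cone}C$. So (2) fails. $\square$

The proof of Theorem 3 adapts the classical construction of a Luzin set. We use the facts that analytic sets have the Baire property, and that the sum of two nonmeager subsets of a Banach space with the Baire property has nonempty interior [10]. Consequently, a nonmeager analytic convex set has nonempty interior.

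*Proof of Theorem 3.* STEP 1. Let $H=\ell_2(\omega_1)$. For $\omega\le\delta<\omega_1$, let $P_\delta$ be the orthogonal projection onto $H_\delta=\ell_2(\delta)$. Call an analytic set $A\subset H_\delta^d$, $d\in\{1,2\}$, *negligible* if for every finite-dimensional subspace $V\subset H_\delta$ the set

$$A_V=\{z\in H_\delta\mid(c_1z,\dots,c_dz)\in A+V^d\text{ for some }c\in\mathbb R^d\setminus\{0\}\}$$

is meager in $H_\delta$. In that case $P_\delta^{-1}(A_V)$ is meager in $H$.

By CH we can list all such pairs $(\delta,A)$ as $(\delta_\beta,A^\beta)$, $\beta<\omega_1$. Let $(U_\alpha)_{\alpha<\omega_1}$ be a base of nonempty open sets of $H$. Using Baire's theorem, choose recursively $x_\alpha\in U_\alpha$ such that $P_{\delta_\beta}x_\alpha\notin A^\beta_V$ whenever $\beta<\alpha$ and $V$ is spanned by finitely many vectors $P_{\delta_\beta}x_\gamma$, $\gamma<\alpha$. The span $X$ of the $x_\alpha$ is dense, hence nonseparable, and has the following property.

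$(*)$ *For every negligible $A\subset H_\delta^d$ there is a subspace $Z\subset X$ of countable dimension such that every $(z_i)\in X^d$ with $(P_\delta z_i)\in A$ lies in $Z^d$.*

Indeed, for $A=A^\beta$ take $Z=\operatorname{span}\{x_\gamma\mid\gamma\le\beta\}$. If $(z_i)\notin Z^d$, the largest index $\alpha$ with a nonzero coefficient in some $z_i$ exceeds $\beta$, and this contradicts the choice of $x_\alpha$.

STEP 2. Let $Y$ be analytic, and let $F:X\rightrightarrows Y$ be closed and sublinear with dense domain. Suppose that there are $z_n\in X\setminus F^{-1}(\mathbb B)$ with $z_n\to0$. Let $G$ be the closure of $\operatorname{gph}F$ in $H\times\widehat Y$, so that $G\cap(X\times Y)=\operatorname{gph}F$.

We first find $\delta$ such that $H_\delta$ contains all the $z_n$ and

$$(x,y)\in G\ \Longrightarrow\ (P_\delta x,y)\in G.\tag{7}$$

Start with $\delta_1$ such that $H_{\delta_1}$ contains the $z_n$. For each point $p$ of a countable dense subset of $H_{\delta_k}\times\widehat Y$, choose a functional of norm at most $1$ that is nonpositive on $G$ and equals $\operatorname{dist}(p,G)$ at $p$. Take $\delta_{k+1}\ge\delta_k$ such that the first components of these functionals lie in $H_{\delta_{k+1}}$, and put $\delta=\sup\delta_k$. On $H_\delta\times\widehat Y$ the distance to $G$ is the supremum of the chosen functionals. Each of them takes the same value at $(P_\delta x,y)$ as at $(x,y)$, which proves (7).

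The set

$$C=\{z\in H_\delta\mid(z,y)\in G\text{ for some }y\in Y\text{ with }\|y\|\le1\}$$

is convex and analytic, and omits every $z_n$. By (7), $\operatorname{cone}C$ contains $P_\delta(\operatorname{dom}F)$, so it is dense in $H_\delta$. Since $\operatorname{dom}F$ is nonseparable, $(*)$ shows that $\operatorname{cone}C$ is not negligible. Hence $\operatorname{cone}C+V$ is nonmeager for some finite-dimensional $V$, and then so is $C+(V\cap\mathbb B)$. This analytic convex set has nonempty interior, so $C$ is thick. By Lemma 5(i) it is a neighborhood of $0$ in $H_\delta$, a contradiction. Thus $F^{-1}(\mathbb B)$ is a neighborhood of $0$, and Lemma 4 gives norm duality for $(X,Y)$.

In particular, $X$ satisfies Theorem 1(c). The set $\{x\mid|x(n)|\le1/n,\ n\in\mathbb N\}$ shows that $H$ violates (2), so $X\ne H$ and $X$ is incomplete.

STEP 3. Let $(w_n^i)_n$, $i\le d$, be weakly null sequences in $H_\delta$ whose Gram matrices $(\langle w_n^i,w_n^j\rangle)_{i,j}$ converge to an invertible matrix. Let $0<\varepsilon_n\to0$. We show that the $F_\sigma$ cone

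$$A=\Big\{(z_i)\in H_\delta^d\ \Big|\ \sup_n\varepsilon_n^{-1}\sum_i\langle w_n^i,z_i\rangle<\infty\Big\}$$

is negligible. Fix $V$ and $N\in\mathbb N$. Let $Q_N$ be the set of $z$ for which there are $c\in\mathbb R^d$ with $\|c\|_\infty=1$ and $v_j\in V\cap N\mathbb B$ such that

$$\sum_j\langle w_n^j,c_jz+v_j\rangle\le N\varepsilon_n\quad\text{for all }n.$$

These sets cover $A_V$, and they are closed by compactness.

For large $n$, let $(p_n^i)_i$ be the basis of $\operatorname{span}_iw_n^i$ biorthogonal to $(w_n^i)_i$. These vectors are bounded and weakly null. Given $z$ and $\rho>0$, put

$$z'=z+\rho\sum_{i\le d}\sum_{s=\pm1}s\,p_{n(i,s)}^i.$$

If the $2d$ indices $n(i,s)$ are chosen successively large enough, then $N\varepsilon_{n(i,s)}<\rho/2$ and

$$\sum_j\langle w_{n(i,s)}^j,c_jz'+v_j\rangle\ge\rho sc_i-\rho/2$$

for all $(i,s)$ and all admissible $c$ and $v_j$. Since $sc_i=1$ for some $(i,s)$, we get $z'\notin Q_N$. As $\rho$ is arbitrary, $Q_N$ has empty interior.

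STEP 4. Let $F:X\rightrightarrows X$ be closed and sublinear with dense domain. If $\operatorname{gph}F$ is thick, then $\operatorname{gph}F+K$ contains a set $U\times\{y_0\}$ with $U$ nonempty and open. Hence $U\subset F^{-1}(r\mathbb B)+K_1$ for some $r>0$, where $K_1$ is the first projection of $K$. Lemma 5(i) gives $\|F\|^-<\infty$.

Otherwise, Lemma 5(ii) gives unit vectors $(w_n^1,w_n^2)\in H\times H$ that are nonpositive on the cone $\operatorname{gph}F$. We choose the $n$th one to have inner products of modulus at most $1/n$ with its predecessors, so the sequence is weakly null. All the $w_n^i$ lie in one $H_\delta$, and we may assume that their Gram matrices converge. If the limit were invertible, Step 3 and $(*)$ would make $\operatorname{dom}F$ separable. So the limit is $(a_ia_j)_{i,j}$ with $a_1^2+a_2^2=1$.

Put $w_n=a_1w_n^1+a_2w_n^2$. Then $\|w_n\|\to1$, and $\varepsilon_n=1/n+\sum_i\|w_n^i-a_iw_n\|$ tends to $0$. For $(x,y)\in\operatorname{gph}F$ we have

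$$\langle w_n,a_1x+a_2y\rangle\le\varepsilon_n(\|x\|+\|y\|).$$

By Step 3 with $d=1$ and $(*)$, all the vectors $a_1x+a_2y$ lie in one subspace $Z$ of countable dimension. Since $\operatorname{dom}F$ is nonseparable, $a_2\ne0$. Thus $x\mapsto a_1x+a_2F(x)$ is a closed sublinear mapping from $X$ into the analytic space $Z$, with dense domain. Its inner norm is finite by Step 2, and hence so is that of $F$. Lemma 4 completes the proof. $\square$

The support property passes to quotients by closed subspaces, as one sees by taking preimages in (2). Moreover, an infinite-dimensional space whose density has countable cofinality contains an increasing sequence of proper closed subspaces with dense union. By Step 1 of the proof of Theorem 1, such a space lacks the support property. Together with Theorem 2, this gives the next result.

**Corollary 8.** *A normed space with the support property has no infinite-dimensional separable quotient. Under the generalized continuum hypothesis, an infinite cardinal $\kappa$ is the density of an infinite-dimensional normed space satisfying the conditions of Theorem 1 if and only if $\kappa$ has uncountable cofinality.*

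Could one domain serve for all ranges? Only a finite-dimensional one can. If $\dim X=\infty$, take a biorthogonal sequence $(x_n,f_n)$ with $\|f_n\|\le2^{-n}$, and define $T:X\to\ell_2$ by $Tx=(f_n(x))_n$. Let $\psi$ be a linear functional on $\ell_2$ with $\psi(e_n)=n\|x_n\|$, and put $Y=\ker\psi$. The mapping $F(x)=\{Tx\}\cap Y$ is closed and sublinear, and its domain is the dense hyperplane $\ker(\psi\circ T)$. Hence $\|F\|^-=\infty$, while $\|F^{*+}\|^+\le\|T\|$. Some restriction on $Y$ is therefore needed in Theorems 1 and 3.

One may also ask whether it is enough to test (2) on symmetric sets, which amounts to requiring that every dense subspace be barrelled. It is not. In Lemma 7 take $|\Gamma|=\mathfrak c$, let the classes be singletons, and let $(w^\eta)$ list all flat sequences. Each type then belongs to a single $\alpha$. In (4) replace $e_\xi$ by $(-1)^re_\xi$, and replace $(-1)^lp_{k,l}^\alpha$ by whichever of the nonnegative vectors $\max\{\pm p_{k,l}^\alpha,0\}$ has the larger norm. Let $X'$ be the span of the resulting vectors $x'_\alpha$.

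Since (3) involves only absolute values, the error bound in (5) is unchanged. Suppose that $x=\sum c_\alpha x'_\alpha$ has $x(\eta)\ne0$. Then $\eta\in S_\alpha$ for some $\alpha$ with $c_\alpha\ne0$. For $u=w^\eta$, the main term in (5) now has modulus at least $|c_\alpha|2^{-k-1}/r$, so $x$ and $-x$ cannot both lie in $D(w^\eta)$. Step 3 of the proof of Theorem 2 then gives (2) for all symmetric sets in $X'$. However, the closed convex set

$$C=\Big\{x\in X'\ \Big|\ \sum_\gamma\max\{-x(\gamma),0\}\le1\Big\}$$

contains every $x'_\alpha$, so it generates a dense cone. It is not a neighborhood of $0$: a vector with $n$ nonzero coordinates, all equal to $-2/n$, has norm $2/\sqrt n$ and positive distance from $C$. Thus every dense subspace of $X'$ is barrelled, but norm duality fails for $(X',c_{00})$.

We do not know whether CH can be removed from Theorem 3.
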